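\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[left=1.25in, right=1.25in, bottom=1in, top=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\GN}{G_{\mathrm{N}}}
\newcommand{\GD}{G_{\mathrm{D}}}
\newcommand{\Fo}{\hat{F}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}

\title{A Short Proof of the Invertibility-Based Identifiability Condition for the Two-Channel Adaptive Feedback Canceller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a loudspeaker can be heard by the microphone that drives it, the acoustic path between them has to be identified in closed loop before it can be cancelled. Roebben, van Waterschoot, Wouters and Moonen gave a condition on the orders of the forward path under which the two-channel adaptive feedback canceller (2ch-AFC) identifies this path. Their setting is a stationary loop with fixed linear filters, an autoregressive input, sufficiently long model filters, and a forward path in lowest terms with at least one sample of delay. In this paper, that condition is proved in the same setting by elimination. A wrong optimum would impose a second linear equation on the input and output of the forward path. The determinant of the two equations would annihilate white noise, so it must vanish, which the orders do not allow. Only finite impulse response filters occur: the closed-loop transfer function, the spectral argument and the equivalent controller of the classical route are not needed. Necessity of the condition follows from the same change of variables.
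\end{abstract}

\begin{IEEEkeywords}
Acoustic feedback cancellation, Closed-loop identification, Identifiability conditions, Two-channel adaptive feedback canceller
\end{IEEEkeywords}

\section{INTRODUCTION} \label{sec:introduction}
\IEEEPARstart{I}{n} hearing instruments and public address systems, part of the amplified sound returns to the microphone. This limits the gain that can be applied before the system howls \cite{waterschoot}. Adaptive feedback cancellation estimates the returning sound and subtracts it. The difficulty is that the loudspeaker signal is itself derived from the input signal, so that an ordinary least squares fit of the feedback path is biased. Prediction error method (PEM) algorithms address this by fitting an autoregressive (AR) model of the input at the same time \cite{hellgren,spriet}.

Whether the joint fit has a unique answer depends on the forward path. Sufficient time variation or non-linearity ensures that it does \cite{hellgren,spriet}, and so does a long enough delay \cite{spriet}. For the two-channel adaptive feedback canceller (2ch-AFC) of \cite{spriet}, Roebben \emph{et al.} \cite{roebben} replaced the delay requirement by
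\begin{equation} \label{eq:condition}
\max(L_{\GN},\,L_{\GD}-L_{\hat F}+1)>L_A .
\end{equation}
Here $L_{\GN}$ and $L_{\GD}$ count the coefficients of the numerator and denominator of the forward path in lowest terms, and $L_A$ and $L_{\hat F}$ count those of the AR model and the feedback path model. Their result concerns a stationary loop with fixed filters, a forward path delay of at least one sample, and models long enough to contain the true system.

Conditions of this type are classical in control, where a regulator of high enough order can take the place of external excitation \cite{sgl}, \cite[Complement C10.1]{ss}, \cite{gevers}. A recent treatment is \cite[Theorem 1]{hu}. These works are the closest to the present one. Their method yields (\ref{eq:condition}) and its necessity once the forward path and the canceller are merged into one controller. It solves the loop for its transfer function, uses the spectrum of the noise to obtain an identity between filters, and then compares degrees.

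In this paper, the result of \cite{roebben} is proved under the same assumptions without solving the loop. The prediction error is written in terms of the input and output of the forward path, after which a $2\times2$ determinant gives the identity between filters directly. The contribution is this shorter proof; the condition and the final comparison of degrees are known.

Sections \ref{sec:model} and \ref{sec:afc} fix the model and the algorithm. Section \ref{sec:identifiability} contains the proof and compares it with earlier ones. Section \ref{sec:discussion} draws some consequences, and Section \ref{sec:conclusion} summarises.

\section{SIGNAL MODEL} \label{sec:model}
The notation follows \cite{roebben}. A finite impulse response (FIR) filter is a real polynomial in the delay operator $q^{-1}$, and its \emph{order} $L_X$ is its number of coefficients:
\begin{equation*}
X(q)=x[0]+x[1]q^{-1}+\cdots+x[L_X-1]q^{-L_X+1}.
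\end{equation*}
Trailing coefficients may be zero unless stated otherwise. The argument $q$ and the time index $k$ are mostly omitted. An equality of random signals means almost sure equality at every $k$.

The microphone signal $m$, the loudspeaker signal $l$ and the input signal $s$ satisfy
\begin{equation} \label{eq:mic}
m=Fl+s,\qquad Ds=w .
\end{equation}
The FIR filter $F$ is the feedback path, the FIR filter $D$ with $d[0]=1$ defines the AR model, and $w$ is zero-mean white noise of variance $\sigma^2>0$. The output of a fixed FIR canceller $\Fo$ of order $L_{\hat F}$, possibly zero, is subtracted from $m$. The result $e$ enters the forward path $G$:
\begin{equation} \label{eq:loop}
e=m-\Fo l,\qquad l=Ge .
\end{equation}
The forward path is non-zero and delays by at least one sample.

The signals are taken to be jointly wide-sense stationary, with
\begin{equation} \label{eq:causal}
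\E\{w[k]m[j]\}=0\quad(j<k),\qquad \E\{w[k]l[j]\}=0\quad(j\le k).
\end{equation}
These properties are also used in \cite{roebben}. They hold in the steady state of a stable loop with a stable AR model, where $m[k]$ is a linear function of $w[k],w[k-1],\dots$, and $l[k]$ of $w[k-1],w[k-2],\dots$.

\section{TWO-CHANNEL ADAPTIVE FEEDBACK CANCELLER} \label{sec:afc}
Let $L_A\ge L_D$, $L_{\hat F}\ge L_F$ and $L_B=L_A+L_{\hat F}-1$. Over all FIR filters $A$ of order $L_A$ with $a[0]=1$ and $B$ of order $L_B$, the 2ch-AFC \cite{spriet} minimises
\begin{equation} \label{eq:cost}
\E\{\epsilon_p[k]^2\},\qquad \epsilon_p=Am+Bl .
\end{equation}
It then returns $\hat F=-B/A$. With
\begin{align*}
\bth&=\begin{bmatrix}a[1]&\cdots&a[L_A-1]&b[0]&\cdots&b[L_B-1]\end{bmatrix}^\top,\\
\bi[k]&=\begin{bmatrix}m[k-1]&\cdots&m[k-L_A+1]&l[k]&\cdots&l[k-L_B+1]\end{bmatrix}^\top,
\end{align*}
the prediction error is $\epsilon_p[k]=m[k]+\bth^\top\bi[k]$. This is a linear least squares problem with correlation matrix $R=\E\{\bi[k]\bi[k]^\top\}$. The desired solution is $(A,B)=(D,-DF)$. Its parameter vector is denoted by $\bth_\star$, and by (\ref{eq:mic}) its prediction error is $w$.

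\section{IDENTIFIABILITY} \label{sec:identifiability}
The forward path is specified in Section \ref{subsec:forward}. The result is stated and proved in Section \ref{subsec:proof}, and earlier proofs are discussed in Section \ref{subsec:relation}.

\subsection{FORWARD PATH REPRESENTATION} \label{subsec:forward}
As in \cite{roebben}, $G=\GN/\GD$, where the FIR filters $\GN$ and $\GD$ have no common root, $g_{\mathrm N}[0]=0$ and $g_{\mathrm D}[0]=1$. Their orders $L_{\GN}$ and $L_{\GD}$ are exact, i.e., their last coefficients are non-zero. The relation $l=Ge$ is used only through its difference equation
\begin{equation} \label{eq:forward}
\GN e=\GD l .
\end{equation}
By the definition of $L_B$, condition (\ref{eq:condition}) \emph{fails} exactly when
\begin{equation} \label{eq:short}
L_{\GN}\le L_A\quad\text{and}\quad L_{\GD}\le L_B .
\end{equation}

\subsection{ANALYTICAL FORMULATION} \label{subsec:proof}
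Under the assumptions of Sections \ref{sec:model}, \ref{sec:afc} and \ref{subsec:forward}, the following statements will be shown to be equivalent:
\begin{itemize}
\item[(a)] condition (\ref{eq:condition}) holds;
\item[(b)] $R$ is invertible, i.e., the signals in $\bi[k]$ are linearly independent;
\item[(c)] $(D,-DF)$ is the only minimiser of (\ref{eq:cost});
\item[(d)] every minimiser of (\ref{eq:cost}) gives $\hat F=F$.
\end{itemize}
The first three steps give the result of \cite{roebben}, and the last gives the converse.

\medskip
\noindent\emph{Step 1: a minimiser is a relation between $e$ and $l$.} Put
\begin{equation} \label{eq:UV}
U=A-D,\qquad V=B+DF+U\Fo .
\end{equation}
Since $DF$ and $U\Fo$ have at most $L_B$ coefficients, the pairs $(A,B)$ correspond one-to-one to the pairs $(U,V)$ of orders $L_A$ and $L_B$ with $u[0]=0$. The desired solution corresponds to $U=V=0$. By (\ref{eq:mic}) and (\ref{eq:loop}),
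\begin{equation*}
\epsilon_p-w=Um+(B+DF)l=Ue+Vl=:z .
\end{equation*}
Also $z[k]=(\bth-\bth_\star)^\top\bi[k]$, which is orthogonal to $w[k]$ by (\ref{eq:causal}). Hence
\begin{equation} \label{eq:pythagoras}
\E\{\epsilon_p[k]^2\}=\sigma^2+\E\{z[k]^2\}=\sigma^2+(\bth-\bth_\star)^\top R\,(\bth-\bth_\star).
\end{equation}
The minimisers are therefore the pairs with $z=0$, and (b) is equivalent to (c).

\medskip
\noindent\emph{Step 2: elimination.} Let $\Delta=U\GD+V\GN$. FIR filters commute, so (\ref{eq:forward}) gives
\begin{equation} \label{eq:elimination}
\Delta e=\GD z,\qquad \Delta l=\GN z .
\end{equation}
At a minimiser, $\Delta$ thus annihilates $e$ and $l$, and with them $w=De+D(\Fo-F)l$. Since $w$ is white, the coefficients $\delta[j]$ of $\Delta$ satisfy $\sigma^2\sum_j\delta[j]^2=\E\{(\Delta w)[k]^2\}=0$. Hence
\begin{equation} \label{eq:cross}
U\GD=-V\GN .
\end{equation}

\medskip
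\noindent\emph{Step 3: degrees.} As $\GN$ and $\GD$ are coprime, (\ref{eq:cross}) shows that $\GN$ divides $U$. So for some polynomial $T$,
\begin{equation} \label{eq:T}
U=T\GN,\qquad V=-T\GD .
\end{equation}
If $T\ne0$, comparing degrees gives (\ref{eq:short}). Under (a), therefore, $U=V=0$. Thus (a) implies (c), which clearly implies (d).

\medskip
\noindent\emph{Converse.} If (a) fails, then (\ref{eq:short}) and $g_{\mathrm N}[0]=0$ allow the choice $(U,V)=(t\GN,-t\GD)$ for any real $t\neq0$. It has $z=0$ by (\ref{eq:forward}), so it is a minimiser. By (\ref{eq:UV}), the impulse response of $\hat F=-B/A$ then starts with $-b[0]=f[0]+t$, so (d) fails. \hfill$\blacksquare$

\medskip
In conclusion, in this setting the 2ch-AFC identifies the feedback path if and only if
\begin{equation*}
\boxed{\max(L_{\GN},\,L_{\GD}-L_{\hat F}+1)>L_A}\,.
\end{equation*}
In particular, the simpler condition $L_{\GN}>L_A$ of \cite{roebben} is sufficient.

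\subsection{RELATION TO EXISTING PROOFS} \label{subsec:relation}
In \cite{roebben}, the block normal equations are first used to reduce identifiability to the invertibility of $R$. This reduction is replaced here by (\ref{eq:pythagoras}), the usual orthogonality principle. Invertibility is then inferred in \cite{roebben} from persistent excitation and from the fact that the recursion for $l[k]$ involves samples outside $\bi[k]$. The absence of common roots is assumed there but is not invoked in this inference, although it is needed. For example, let $\Fo=0$, $L_A\ge2$, $\GN=gq^{-1}P$ and $\GD=P$, with $P$ a long minimum-phase filter. The recursion reaches far outside $\bi[k]$, and yet $l[k]=g\,m[k-1]$, so $R$ is singular. One has to exclude every shorter recursion, which is what Steps 2 and 3 do.

The classical argument \cite{ss,gevers}, written out recently in \cite[Theorem 1]{hu}, does exclude them, and it also covers moving-average noise. Even when reduced to the AR case, it uses three ingredients that are absent above.
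\begin{enumerate}
\item \emph{An equivalent controller.} The loop is first put in the form $l=Km$ with $K=\GN/(\GD+\GN\Fo)$. This fraction has to be checked to be in lowest terms. The order of its denominator, whose last coefficients can cancel, has to be related to $L_{\GD}$ by a case distinction. Using $e$ in place of $m$ removes both checks.
\item \emph{The solution of the loop.} The difference of two predictors is expressed as an infinite impulse response filtering of $w$, through $1/D$ and the sensitivity function $1/(1-FK)$. In Steps 1--3 no filter is inverted. Instead of expressing the signals through $w$, the proof expresses $w$ through the signals, and that expression is FIR.
\item \emph{A spectral argument.} Positivity of the noise spectrum is used to show that this stable rational filter vanishes, after which its non-zero factors are removed and its denominators cleared. In Step 2, the variance of a finite sum of uncorrelated variables gives (\ref{eq:cross}) at once.
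\end{enumerate}
Step 3 is the same as in the classical argument. The device behind Step 2, applying a system's own polynomials to a linear combination of regressors, is familiar from proofs of persistent excitation in adaptive control, e.g., \cite{goodwin}. No result from any of these works is used in the proof.

\section{CONSEQUENCES AND DISCUSSION} \label{sec:discussion}
Sections \ref{subsec:delay} and \ref{subsec:pem} keep the assumptions of Section \ref{subsec:proof}. Section \ref{subsec:finite} drops the statistical ones.

\subsection{DELAY-BASED CONDITION AND RANK} \label{subsec:delay}
A forward path delay of $\alpha$ samples makes $q^{-\alpha}$ a factor of $\GN$, so that $L_{\GN}\geq\alpha+1$. The condition $\alpha\ge L_A$ of \cite{spriet} is thus a special case, as noted in \cite{roebben}.

By (\ref{eq:pythagoras}), the minimisers form the set $\bth_\star+\ker R$. By Step 3 and (\ref{eq:forward}), they are exactly the pairs (\ref{eq:T}) that fit the orders $L_A$ and $L_B$. Counting the free coefficients of $T$ gives
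\begin{equation*}
\dim\ker R=\max\bigl(0,\ \min(L_A-L_{\GN},\,L_B-L_{\GD})+1\bigr).
\end{equation*}

\subsection{DIRECT ESTIMATION OF THE FEEDBACK PATH} \label{subsec:pem}
Other PEM algorithms minimise (\ref{eq:cost}) over $A$ and an FIR filter $\hat F$ of order $L_{\hat F}$, with $B=-A\hat F$. They search a subset of the 2ch-AFC parameters that contains $\bth_\star$. Under (\ref{eq:condition}), their only global minimiser is therefore $(A,\hat F)=(D,F)$. Nothing is claimed about local minima or the convergence of adaptive implementations.

\subsection{FINITE DATA RECORDS} \label{subsec:finite}
Because (\ref{eq:elimination}) is an identity between finite sums, it also applies to a single record. Keep the assumptions on $F$, $\Fo$ and $G$, and suppose that (\ref{eq:condition}) holds. Let $s$, $m$, $l$ and $e=m-\Fo l$ be any real sequences that satisfy $m=Fl+s$ and (\ref{eq:forward}) at all times. The input need not be AR or stationary, and the loop need not be stable. Put
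\begin{equation*}
L_C=\max(L_{\GD},\,L_{\GN}+L_{\hat F}-1),\qquad L_\Delta=L_A+L_C-1 .
\end{equation*}
If the vectors $\begin{bmatrix}s[k]&\cdots&s[k-L_\Delta+1]\end{bmatrix}^\top$ with $L_C\le k\le N$ span $\mathbb{R}^{L_\Delta}$, then the sample correlation matrix $\frac1N\sum_{k=1}^N\bi[k]\bi[k]^\top$ is invertible.

Indeed, a vector in its kernel gives filters $U$ and $W$ of orders $L_A$ and $L_B$, with $u[0]=0$, such that $z=Um+Wl$ vanishes for $1\le k\le N$. With $V=W+U\Fo$, again $z=Ue+Vl$. Since $s=e+(\Fo-F)l$, (\ref{eq:elimination}) gives
\begin{equation*}
\Delta s=\bigl(\GD+\GN(\Fo-F)\bigr)z .
\end{equation*}
The filter on the right has order $L_C$, so $(\Delta s)[k]=0$ for $L_C\le k\le N$. As $\Delta$ has order $L_\Delta$, the spanning assumption gives $\Delta=0$. Step 3 then gives $U=V=0$, and hence $W=0$. This shows that the least squares estimate is unique; it does not show that it is unbiased.

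\section{CONCLUSION} \label{sec:conclusion}
The invertibility-based identifiability condition of \cite{roebben} has been proved, together with its necessity, for a stationary loop with fixed filters, an AR input, sufficiently long models, and a delaying forward path in lowest terms. The proof consists of the orthogonality principle, one elimination and a comparison of degrees. It shows that every FIR relation between the input and output of the forward path is a multiple of that path's own difference equation. Identification therefore fails exactly when this equation fits within the filters of the 2ch-AFC.

\end{document}
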